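\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\dz}[1]{\|#1\|_{\mathbb Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Sharp Limits for Natural Observers of Undamped Flexible Structures with One Actuator and One Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An undamped structure with infinitely many distinct eigenfrequencies, one force input, and one displacement output is considered. The modal coefficients $b_j$ and $c_j$ of the input and output are square summable. We ask whether an observer can converge when its correction acts only through the actuator, with a time-varying scalar gain. The error dynamics is then Hamiltonian, and none of its modal truncations is asymptotically stable. It is proved that a convergent gain exists if and only if all $b_jc_j$ are nonzero and a number $\Gamma$, which measures the multiplicative gaps in the sequence $|c_j/b_j|$, is finite. The infimum of the overshoot is exactly $\sqrt\Gamma$. No bounded gain makes all smooth errors decay as $o(t^{-1/2})$, while an example with rapidly growing frequencies attains every exponent below $1/2$. For a hinged beam driven through an attached mass, a suitable location of a deflection sensor exists if and only if the relative position of the mass is irrational and not badly approximable.
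\end{abstract}

\section{INTRODUCTION}

The state of a flexible structure usually has to be recovered from a few sensor readings. The standard tool is the observer of D.~Luenberger~\cite{L64}, a copy of the plant corrected by the output mismatch. For undamped structures with force actuation and displacement measurement, A.~Zuyev and J.~Kalosha~\cite{ZK22} gave an explicit correction and proved its convergence. They later obtained a polynomial rate under a spectral gap condition and a polynomial lower bound on the output coefficients~\cite{ZK24}. Their correction is added to the kinematic equation. Hence the estimated velocity is not the derivative of the estimated displacement, and no actuator can produce this correction.

Observers that retain the second-order form of the plant are called natural. The question of their existence for flexible structures is raised in~\cite{B99}, and natural observers for distributed parameter systems are designed in~\cite{D04}. If the correction passes through the actuator and its gain depends on time, the design problem coincides with R.~Brockett's problem of stabilization by memoryless output feedback~\cite{Br99}. Periodic gains for finite-dimensional scalar systems of odd relative degree are constructed in~\cite{MA04}. In~\cite{CS05}, rapidly oscillating feedback is applied to elastic systems, and Lyapunov stability is obtained for an undamped string. Asymptotic stability with collocated force and position is achieved in~\cite{O11} by dynamic controllers.

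The methods closest to ours come from bilinear control. The Lie groups generated by finite-dimensional feedback loops, including the symplectic group for an even transfer function, go back to~\cite{Br76}. Recurrence and product formulas are used in~\cite{K18} to control quantum systems with pure point spectrum. Resonant transfer between two eigenstates is justified by averaging in~\cite{C12}. We borrow these three ideas. In the quantum setting the propagators are unitary, so decay and overshoot do not arise.

In the present work, we determine when the observer of~\cite{ZK22} can be replaced by one corrected through the actuator, for a structure with one actuator and one sensor. Such an observer preserves a symplectic form, which rules out convergence in finite dimensions. In infinite dimensions the form may be unbounded, and we show that convergence is sometimes possible. We find the exact condition, the optimal overshoot, and the best decay exponent that bounded gains allow in this class of systems.

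Section~\ref{sec_system} introduces the system and the number $\Gamma$, and Section~\ref{sec_observer} describes the observer. In Section~\ref{sec_exchange}, we show that a small gain can exchange two modes. The convergence criterion and the overshoot formula (Theorem~\ref{th_main}) are proved in Section~\ref{sec_criterion}. Section~\ref{sec_beam} applies them to the beam with an attached mass from~\cite{ZK22}, where the criterion becomes a Diophantine condition (Theorem~\ref{th_beam}). The lower bound on the decay and an example showing that its exponent is sharp (Theorem~\ref{th_rate}) are given in Section~\ref{sec_rate}.

\section{OSCILLATING SYSTEM WITH SCALAR INPUT AND OUTPUT}\label{sec_system}

Consider the system of~\cite{ZK22} with scalar $u$ and $y$:
\begin{equation}\label{sys}
\dot\xi_j=\omega_j\eta_j,\quad \dot\eta_j=-\omega_j\xi_j+b_ju,\quad y=\sum_{j=1}^\infty c_j\xi_j,
\end{equation}
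where $(b_j),(c_j)\in\ell^2$. The real state space $H=\ell^2\times\ell^2$ is the orthogonal sum of the planes $H_j$ with coordinates $(\xi_j,\eta_j)$. Let $P_j$ be the projection onto $H_j$. Then~\eqref{sys} reads $\dot z=Az+bu$, $y=\langle z,c\rangle$, where $P_jb=(0,b_j)^T$, $P_jc=(c_j,0)^T$, and
$$
A|_{H_j}=-\omega_jJ,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$
On its maximal domain, $A$ generates an orthogonal group.

\begin{assumption}\label{as1}
$0<\omega_1<\omega_2<\dots$
\end{assumption}

\begin{assumption}\label{as2}
$b_jc_j\ne0$ for all $j$.
\end{assumption}

Under Assumption~\ref{as2}, put $\sigma_j=|c_j/b_j|$. A pair of numbers $a\le a'$ is called a \emph{gap} if $\sigma_j\le a$ for at least one $j$, and $a<\sigma_j<a'$ for only finitely many $j$. Define
\begin{equation}\label{Gamma}
\Gamma=\sup\{a'/a:\ (a,a')\text{ is a gap}\}\in[1,\infty].
\end{equation}
For example, $\Gamma=\infty$ if $(\sigma_j)$ is bounded or tends to infinity, and $\Gamma=1$ if it is dense in $(0,\infty)$. If its values are $2^n$, $n\in\mathbb N$, each taken infinitely often, then $\Gamma=2$. Replacing $2^n$ by $2^{n^2}$ gives $\Gamma=\infty$.

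\section{NATURAL OBSERVER AND ITS ERROR DYNAMICS}\label{sec_observer}

By a \emph{gain} we mean a locally integrable function $K:[0,\infty)\to\mathbb R$. We study the observer
\begin{equation}\label{obs}
\dot{\bar z}=A\bar z+b\bigl(u+K(t)(y-\langle\bar z,c\rangle)\bigr).
\end{equation}
The error $e=z-\bar z$ is a mild solution of
\begin{equation}\label{err}
\dot e=Ae-K(t)\langle e,c\rangle b.
\end{equation}
This is also the plant under the feedback $u=-K(t)y$. The gain is called \emph{convergent} if $\|e(t)\|\to0$ for every $e(0)\in H$.

Write $(v\otimes w)x=\langle x,w\rangle v$, $b(t)=e^{-tA}b$, and $c(t)=e^{-tA}c$. The function $x(t)=e^{-tA}e(t)$ has the same norm as $e(t)$ and satisfies
\begin{equation}\label{rot}
\dot x=X(t)x,\qquad X(t)=-K(t)\,b(t)\otimes c(t).
\end{equation}
Let $\Phi(t,s)$ be the propagator of~\eqref{rot}, and $\Phi(t)=\Phi(t,0)$. The operator $\Phi(t)$ is invertible, and $\Phi(t)-I=\int_0^tX\Phi\,ds$ is compact. The \emph{overshoot} of the gain is $\sup_{t\ge0}\|\Phi(t)\|$. By the uniform boundedness principle, it is finite for each convergent gain.

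There are three immediate obstructions.
\begin{itemize}
\item If $b_j=0$, then $P_j\Phi(t)=P_j$. If $c_j=0$, then $\Phi(t)P_j=P_j$. So Assumption~\ref{as2} is necessary for convergence.
\item No constant gain is convergent. The map $(\xi,\eta)\mapsto(\xi,-\eta)$ then reverses time in~\eqref{err}, so a finite overshoot $M$ implies $\|e(t)\|\ge\|e(0)\|/M$.
\item No gain is convergent for a modal truncation of~\eqref{err}. The truncated matrix has zero trace, so its flow preserves volume.
\end{itemize}

Assumptions~\ref{as1} and~\ref{as2} are in force in the rest of this section and in the next one. Define a skew-adjoint, possibly unbounded, operator $\Pi$ on its maximal domain by
$$
\Pi|_{H_j}=\beta_jJ,\qquad \beta_j=b_j/c_j.
$$
Then $\|\Pi P_j\|=1/\sigma_j$ and $\Pi c(t)=b(t)$. The next lemma expresses the Hamiltonian structure of~\eqref{err}.

\begin{lemma}\label{le_sympl}
Let $\dot p=-X(t)^*p$ and $p(t_0)\in D(\Pi)$ for some $t_0$. Then $p(t)\in D(\Pi)$ for all $t$, and $\Pi p$ solves~\eqref{rot}. Consequently, $\Phi(t)^*$ preserves $D(\Pi)$, and
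\begin{equation}\label{sympl}
\Phi(t)\,\Pi\,\Phi(t)^*=\Pi\quad\text{on }D(\Pi).
\end{equation}
\end{lemma}

\begin{proof}
We have
$$
p(t)=p(t_0)+\int_{t_0}^tK(s)\langle p(s),b(s)\rangle c(s)\,ds.
$$
Since $\Pi$ is closed and $\Pi c(s)=b(s)$, we get $p(t)\in D(\Pi)$ and may apply $\Pi$ under the integral. The identity $\langle p,b(s)\rangle=-\langle\Pi p,c(s)\rangle$ shows that $\Pi p$ solves~\eqref{rot}. Thus $\Pi p(t)=\Phi(t)\Pi p(0)$. Here $p(0)=\Phi(t)^*p(t)$, and $p(t)\in D(\Pi)$ may be prescribed arbitrarily, which gives~\eqref{sympl}.
\end{proof}

\section{EXCHANGE OF THE MODES}\label{sec_exchange}

Call a bounded operator $Y$ \emph{realizable} if, for all $t_0\ge0$ and $\varepsilon>0$, there exist $t_1\ge t_0+1$ and $K\in C_c^\infty(t_0,t_1)$ with $|K|\le\varepsilon$ such that $\|\Phi(t_1,t_0)-e^Y\|\le\varepsilon$ and
$$
\min_{0\le s\le1}\|\Phi(t,t_0)-e^{sY}\|\le\varepsilon,\qquad t_0\le t\le t_1.
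$$
Let $\mathfrak g$ be the set of operators all of whose real multiples are realizable. The following lemma adapts the recurrence argument in~\cite{K18} to the operator norm.

\begin{lemma}\label{le_lie}
The set $\mathfrak g$ is a norm-closed Lie algebra containing $b(\tau)\otimes c(\tau)$ for every $\tau\in\mathbb R$.
\end{lemma}

\begin{proof}
Closedness follows from the definition. By concatenating gains, we can follow with any accuracy a path made of finitely many exponential arcs with generators in $\mathfrak g$. For $Y,Z\in\mathfrak g$, Taylor's formula gives
\begin{align*}
(e^{Y/n}e^{Z/n})^q&=e^{q(Y+Z)/n}+O(1/n),\\
(e^{Y/n}e^{Z/n}e^{-Y/n}e^{-Z/n})^q&=e^{q[Y,Z]/n^2}+O(1/n),
\end{align*}
uniformly for $q\le n$ and $q\le n^2$, respectively. Each arc of these paths has length $O(1/n)$. Hence $Y+Z$ and $[Y,Z]$ are realizable, and so are their multiples.

Now let $Y=s\,b(\tau)\otimes c(\tau)$ with $s\in\mathbb R$, and let $\delta>0$. The functions $b(t)$ and $c(t)$ are uniform limits of trigonometric polynomials, so they are almost periodic. Therefore the open set
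$$
\{t>t_0:\ \|b(t)\otimes c(t)-b(\tau)\otimes c(\tau)\|<\delta\}
$$
has infinite measure. Choose a smooth function $\varphi$ compactly supported in it, with $0\le\varphi\le\delta$ and $\int\varphi=1$. For $K=-s\varphi$, we have $\|X(t)-\varphi(t)Y\|\le|s|\delta\varphi(t)$. The Picard series yields
$$
\Bigl\|\Phi(t,t_0)-\exp\Bigl(Y\int_{t_0}^t\varphi\Bigr)\Bigr\|\le e^{\|Y\|}(e^{|s|\delta}-1).
$$
As $\delta$ is arbitrary, $Y$ is realizable.
\end{proof}

\begin{lemma}\label{le_sp}
For all $i,j$ and all $v\in H_i$, $w\in H_j$, the operator $\Pi v\otimes w+\Pi w\otimes v$ belongs to $\mathfrak g$.
\end{lemma}

\begin{proof}
Put $S(t,s)=b(t)\otimes c(s)+b(s)\otimes c(t)$ and
$$
h(t)=\sum_jb_jc_j\sin\omega_jt.
$$
The function $h$ is odd and continuous. It is not identically zero, since the mean value of $h(t)\sin\omega_1t$ is $b_1c_1/2$. From $\langle b(s),c(t)\rangle=h(t-s)$, we obtain
\begin{multline}\label{bracket}
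[\,b(\tau)\otimes c(\tau),S(t,s)]\\
=h(\tau-t)S(\tau,s)+h(\tau-s)S(\tau,t).
\end{multline}
Suppose that $h(\tau-t)\ne0$. Since $S(t,t)\in\mathfrak g$, identity~\eqref{bracket} with $s=t$ gives $S(\tau,t)\in\mathfrak g$. For general $s$, it then shows that $S(t,s)\in\mathfrak g$ implies $S(\tau,s)\in\mathfrak g$. The set $\{h\ne0\}$ is nonempty, open, and symmetric, so every real number is a finite sum of its elements. Starting from $t=s$, we conclude that $S(t,s)\in\mathfrak g$ for all $t,s$.

By Assumption~\ref{as1}, as $T\to\infty$,
$$
\frac2T\int_0^T\cos(\omega_it-\phi)\,e^{-tA}dt\to e^{\phi J}P_i
$$
on each modal plane, and hence strongly. Average $S(t,s)$ in this way in both variables. The averages belong to $\mathfrak g$ and converge in norm to $\Pi v\otimes w+\Pi w\otimes v$, where $v=e^{\phi J}P_ic$ and $w=e^{\psi J}P_jc$. Multiples of such vectors exhaust $H_i$ and $H_j$.
\end{proof}

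Let $\sigma_i<\sigma_j$. We denote by $Y_{ij}$ the operator that vanishes on the other modes and acts on $H_i\oplus H_j$ as
\begin{equation}\label{Yij}
\frac1{\sqrt{|\beta_i\beta_j|}}\begin{pmatrix}0&\beta_iJD\\ \beta_jJD&0\end{pmatrix},
\end{equation}
where $D={\rm diag}(1,{\rm sign}\,\beta_i\beta_j)$. It is the product of $\Pi$ and a symmetric matrix, so $Y_{ij}\in\mathfrak g$ by Lemma~\ref{le_sp}. Since $(JD)^2=-{\rm sign}(\beta_i\beta_j)I$, we have $Y_{ij}^2=-(P_i+P_j)$. Thus
$$
e^{\phi Y_{ij}}=I\cos\phi+Y_{ij}\sin\phi\quad\text{on }H_i\oplus H_j.
$$
Put $r=\sqrt{\sigma_j/\sigma_i}$. The \emph{exchange} $e^{\pi Y_{ij}/2}$ maps $H_i$ onto $H_j$, dividing lengths by $r$, and maps $H_j$ onto $H_i$, multiplying lengths by $r$. These expansions do not accumulate if a new index $j$ is used each time.

\begin{lemma}\label{le_chain}
Let $(i_n,j_n)$, $n\ge1$, be pairs such that $1<\sigma_{j_n}/\sigma_{i_n}\le M^2$ and $j_n$ occurs in no earlier pair. Put $Y_n=Y_{i_nj_n}$ and $G_n=e^{\pi Y_n/2}$. Then
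\begin{equation}\label{chain}
\|e^{\phi Y_n}G_{n-1}\cdots G_p\|\le M,\qquad p\le n,\quad\phi\in\mathbb R.
\end{equation}
If, for each $q$, the factor with index $q$ is perturbed by at most $\varepsilon_q$ in norm, then this product changes by at most
\begin{equation}\label{pert}
M\Bigl(\exp\Bigl(M\sum_{q=p}^n\varepsilon_q\Bigr)-1\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The product $G_{n-1}\cdots G_p$ permutes the modal planes and acts on each as a similarity. The factor $G_q$ expands only the plane at position $j_q$, which has not been moved before. So every plane is expanded at most once, and all the similarity ratios are at most $M$.

Let $\lambda\le M$ be the ratio of the plane that has arrived at position $i_n$. The ratio at position $j_n$ is $1$. In suitable orthonormal bases, the operator in~\eqref{chain} acts on these two planes as two copies of
$$
\begin{pmatrix}\lambda\cos\phi&r\sin\phi\\-r^{-1}\lambda\sin\phi&\cos\phi\end{pmatrix},\qquad 1<r\le M.
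$$
The determinant of this matrix is $\lambda$, and the sum of the squares of its entries is affine in $\sin^2\phi$. For $2\times2$ matrices with a fixed determinant, the norm increases with that sum. Hence the norm is largest at $\phi=0$ or $\phi=\pi/2$, where it equals $\max(\lambda,1)$ or $\max(r,\lambda/r)$. This proves~\eqref{chain}.

Expand the perturbed product. A term with $k$ perturbations contains at most $k+1$ unperturbed blocks, each of norm at most $M$. The sum of these terms has norm at most $M^{k+1}(\sum\varepsilon_q)^k/k!$. Summation over $k\ge1$ gives~\eqref{pert}.
\end{proof}

\section{CONVERGENCE CRITERION AND OPTIMAL OVERSHOOT}\label{sec_criterion}

\begin{theorem}\label{th_main}
Let Assumption~\ref{as1} hold. Observer~\eqref{obs} admits a convergent gain if and only if Assumption~\ref{as2} holds and $\Gamma<\infty$. In this case:
\begin{itemize}
\item[(a)] every convergent gain satisfies
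$$\liminf_{t\to\infty}\|\Phi(t)\|\ge\sqrt\Gamma;$$
\item[(b)] for each $\varepsilon>0$, there is a smooth convergent gain with $|K|\le\varepsilon$, $K(t)\to0$, and overshoot at most $\sqrt\Gamma+\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
We have seen that Assumption~\ref{as2} is necessary. We prove (a) without assuming $\Gamma<\infty$. Since a convergent gain has finite overshoot, this also proves that $\Gamma<\infty$ is necessary.

(a) Suppose that the assertion fails for a convergent gain. Then there are a gap $(a,a')$, a number $M$ with $M^2<a'/a$, and a sequence of times tending to infinity along which $\Phi=\Phi(t)$ satisfies $\|\Phi\|\le M$. All limits below are taken along this sequence.

Let $P\ne0$ be the projection onto the modes with $\sigma_j\le a$. Let $P'$ be the finite-rank projection onto the modes with $a<\sigma_j<a'$, and let $P''=I-P-P'$. The operator $N=\Pi^{-1}P$ satisfies $\|N\|\le a$. By~\eqref{sympl},
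\begin{equation}\label{L}
L:=\Phi^{-1}P=\Pi\Phi^*N.
\end{equation}
Since $\|P'\Pi\|\le1/a$ and $\|P''\Pi\|\le1/a'$, it follows that
$$
\|P'L\|\le M,\qquad\|P''L\|\le Ma/a'.
$$
On the space $PH$, the identity $P\Phi L=P$ becomes
$$
(P\Phi P)(PL)=I-Z,\qquad Z=P\Phi P'L+P\Phi P''L.
$$
As $\Phi\to0$ strongly and $P'$ has finite rank, $\|\Phi P'\|\to0$. Fix $q$ with $M^2a/a'<q<1$. Then $\|Z\|\le q$ for all large times in the sequence, so $P\Phi P$ is surjective on $PH$.

This operator is the identity plus a compact operator. By the Fredholm alternative, it is invertible, and its inverse is $PL(I-Z)^{-1}$. Moreover, $NPL=P\Phi^*N$ by~\eqref{L}. Therefore, for every $x\in PH$,
$$
Nx=P\Phi^*N(I-Z)^{-1}P\Phi x,
$$
and hence
$$
\|Nx\|\le\frac{Ma}{1-q}\,\|\Phi x\|\to0.
$$
This contradicts $N\ne0$.

(b) Fix $M\in(\sqrt\Gamma,\sqrt\Gamma+\varepsilon)$ and $\lambda>1$ with $\lambda\Gamma<M^2$. By~\eqref{Gamma}, each interval $(\lambda\sigma_i,M^2\sigma_i)$ contains $\sigma_j$ for infinitely many $j$.

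Let $(k_n)$ be a sequence in which every positive integer occurs infinitely often. We define the pairs of Lemma~\ref{le_chain} inductively. Let $i_n$ be the position of $H_{k_n}$ after $n-1$ exchanges, that is, $G_{n-1}\cdots G_1H_{k_n}=H_{i_n}$. Choose $j_n$, not occurring in earlier pairs, with
$$
\lambda\sigma_{i_n}<\sigma_{j_n}<M^2\sigma_{i_n}.
$$
Each plane is expanded at most once, and it is contracted by a factor smaller than $\lambda^{-1/2}$ infinitely often. Together with~\eqref{chain}, this gives $G_n\cdots G_1\to0$ strongly. The exchanges are invertible, so $G_n\cdots G_p\to0$ strongly for each fixed $p$.

Take summable $\varepsilon_n\in(0,\varepsilon]$ so small that the numbers
$$
\delta_p=M\Bigl(\exp\Bigl(M\sum_{q\ge p}\varepsilon_q\Bigr)-1\Bigr)
$$
satisfy $M+\delta_1\le\sqrt\Gamma+\varepsilon$. Starting from $t_0=0$, realize $\pi Y_n/2$ with accuracy $\varepsilon_n$ on consecutive intervals $[t_{n-1},t_n]$. The resulting gain is smooth, is bounded by $\varepsilon$, and tends to zero.

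For $t\in[t_{n-1},t_n]$ and $p\le n$, Lemma~\ref{le_chain} shows that $\Phi(t,t_{p-1})$ is within $\delta_p$ of an operator of the form appearing in~\eqref{chain}. Taking $p=1$, we get $\|\Phi(t)\|\le M+\delta_1$. For any $p$ and any $x\in H$, we also get
$$
\limsup_{t\to\infty}\|\Phi(t)x\|\le\delta_p\|\Phi(t_{p-1})x\|\le\delta_p(M+\delta_1)\|x\|.
$$
Since $\delta_p\to0$, the gain is convergent.
\end{proof}

Thus the infimum of the overshoot is $\sqrt\Gamma$. Beyond Assumption~\ref{as1}, neither this value nor the criterion involves the frequencies.

\section{FLEXIBLE BEAM WITH AN ATTACHED MASS}\label{sec_beam}

Consider the hinged beam of~\cite{ZK22}, of length $l$, density $\rho$, and stiffness $EI$. A mass $m>0$ on a spring of stiffness $\varkappa>0$ is attached at $l_0\in(0,l)$. With $\mu^4=\rho\omega^2/EI$, the eigenfunctions $W\in C^2[0,l]$ satisfy
\begin{equation}\label{spectral}
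\begin{gathered}
W''''=\mu^4W\quad\text{on }(0,l)\setminus\{l_0\},\\
W=W''=0\quad\text{at }x=0,\,l,\\
W'''(l_0-0)-W'''(l_0+0)=\frac{\varkappa-m\omega^2}{EI}W(l_0).
\end{gathered}
\end{equation}
We take them orthonormal for the form $\int_0^l\rho W^2dx+mW(l_0)^2$.

Let $u$ be the force on the mass, and let $y$ be the deflection at a point $l_1\in(0,l)$. For the deflection $\sum q_jW_j$, put $\xi_j=\omega_jq_j$ and $\eta_j=\dot q_j$. We obtain~\eqref{sys} with
\begin{equation}\label{coef}
b_j=W_j(l_0),\qquad c_j=W_j(l_1)/\omega_j.
\end{equation}
Both sequences are square summable by Bessel's inequality. For the second one, note that the functions $W_j/\omega_j$ are orthonormal for the form $\int_0^lEI(W'')^2dx+\varkappa W(l_0)^2$, with respect to which point evaluation is continuous.

Let $\dz{x}$ be the distance from $x$ to $\mathbb Z$. A number $\theta$ is \emph{badly approximable} if $\inf_{n\ge1}n\dz{n\theta}>0$. Such numbers form a set of measure zero that contains all quadratic irrationals.

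\begin{theorem}\label{th_beam}
Let the coefficients of~\eqref{sys} be given by~\eqref{spectral} and~\eqref{coef}, and let $\theta=l_0/l$.
\begin{itemize}
\item[(a)] If $\theta$ is rational or badly approximable, then no convergent gain exists for any $l_1\in(0,l)$.
\item[(b)] For every other $\theta$ and almost every $l_1\in(0,l)$, Assumptions~\ref{as1} and~\ref{as2} hold and $\Gamma=1$. So there are arbitrarily small convergent gains with overshoot arbitrarily close to $1$.
\end{itemize}
\end{theorem}

\begin{proof}
If $n\theta\in\mathbb Z$ for some $n\ge1$, then $\sin(\pi nx/l)$ is an eigenfunction vanishing at $l_0$. The energy of this mode is conserved for every gain.

From now on, $\theta$ is irrational. An eigenfunction with $W(l_0)=0$ would have no jump in $W'''$. It would then be a multiple of some $\sin(\pi nx/l)$, which does not vanish at $l_0$. So $W(l_0)\ne0$ for every eigenfunction. It follows that the eigenvalues are simple, Assumption~\ref{as1} holds, and all $b_j\ne0$. Each $W_j$ is analytic and not identically zero on both $[0,l_0]$ and $[l_0,l]$. Hence Assumption~\ref{as2} holds for all but countably many $l_1$. For the exceptional $l_1$ no gain is convergent, and we exclude them.

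If $l_1=l_0$, then $\sigma_j=1/\omega_j$ is bounded and $\Gamma=\infty$. The reflection $x\mapsto l-x$ replaces $\theta$ by $1-\theta$ and preserves $\dz{n\theta}$. So it remains to treat $l_1<l_0$.

Put $d=l-l_0$, and consider only frequencies with $m\omega^2>\varkappa$. The jump in~\eqref{spectral} is then nonzero. Also $\sin\mu l\ne0$: otherwise, multiplying the equation by $\sin\mu x$ and integrating by parts would give $\sin\mu l_0=0$, so that $\theta$ would be rational. When $\sin\mu l\ne0$, a solution of the first two lines of~\eqref{spectral} is determined by the jump of its third derivative. The solution with jump $-2\mu^3$ is
$$
V(x)=\frac{\sin\mu x\,\sin\mu d}{\sin\mu l}-\frac{\sinh\mu x\,\sinh\mu d}{\sinh\mu l},\quad x\le l_0,
$$
with $(x,d)$ replaced by $(l-x,l_0)$ for $x\ge l_0$. It is an eigenfunction exactly when
\begin{equation}\label{Vl0}
V(l_0)=\frac{2EI\mu^3}{m\omega^2-\varkappa}.
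\end{equation}
This condition can be written as
\begin{equation}\label{char}
\sin\mu l_0\,\sin\mu d=g(\mu)\sin\mu l,
\end{equation}
where $g$ is continuous and, as $\mu\to\infty$,
$$
g(\mu)=\frac{\sinh\mu l_0\,\sinh\mu d}{\sinh\mu l}+\frac{2EI\mu^3}{m\omega^2-\varkappa}\to\frac12.
$$
By~\eqref{Vl0}, $\omega V(l_0)\sim2\mu\sqrt{EI\rho}/m$. By~\eqref{char},
$$V(l_1)=g(\mu)\frac{\sin\mu l_1}{\sin\mu l_0}+O(1).$$
With $\gamma=m/(4\sqrt{EI\rho})$, we arrive at
\begin{equation}\label{sigma}
\sigma_j=(\gamma+o(1))\,\frac{|\sin\mu_jl_1|}{\mu_j|\sin\mu_jl_0|}+o(1).
\end{equation}

(a) Let $\zeta=|\sin\mu_jl_0|$, and let $n$ be the integer nearest to $\mu_jl/\pi$. For large $j$, equation~\eqref{char} gives $|\sin\mu_jl|\le3\zeta$. Since $|\sin\pi x|\ge2\dz{x}$, we have $|\mu_jl/\pi-n|\le3\zeta/2$ and $\dz{\theta\mu_jl/\pi}\le\zeta/2$. Therefore $\dz{n\theta}\le2\zeta$. If $\theta$ is badly approximable, the denominator in~\eqref{sigma} is thus bounded away from zero. Then $(\sigma_j)$ is bounded, $\Gamma=\infty$, and Theorem~\ref{th_main} applies.

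(b) Fix $s>0$. There is a sequence of positive integers $q$ along which $\delta=q\dz{q\theta}\to0$. Put $k=\lfloor\sqrt{s/\delta}\rfloor$ and $n=kq$. Since $k\dz{q\theta}\to0$, we eventually have $n\dz{n\theta}=k^2\delta$. This gives an increasing sequence of integers $n$, independent of $l_1$, with $n\dz{n\theta}\to s$.

On the interval $|\mu l-\pi n|\le n^{-3/2}$, both $|\sin\mu l_0|$ and $|\sin\mu d|$ equal $(\pi s+o(1))/n$ uniformly. So the left side of~\eqref{char} is nonzero and of order $n^{-2}$ there. At the endpoints, the right side has opposite signs and is of order $n^{-3/2}$. Hence, for large $n$, the interval contains a root $\mu_j$ of~\eqref{char}, and $\sin\mu_jl\ne0$. For this eigenvalue,~\eqref{sigma} gives
$$
\sigma_j=\frac{\gamma l}{\pi^2s}\,|\sin(\pi nl_1/l)|+o(1).
$$
By Weyl's theorem~\cite[Ch.~1, Theorem~4.1]{KN74}, for any sequence of distinct integers $n$, the numbers $nx$ are uniformly distributed modulo one for almost every $x$. Thus, for almost every $l_1$, all points of $[0,\gamma l/(\pi^2s)]$ are limit points of $(\sigma_j)$. Taking $s=1,\frac12,\frac13,\dots$, we find that $(\sigma_j)$ is dense in $(0,\infty)$ for almost every $l_1$. Hence $\Gamma=1$.
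\end{proof}

For pointwise velocity damping of a beam, badly approximable positions give the best decay estimates in~\cite{AT00}. Here they are exactly the irrational positions that fail. The attachment is essential for (b). If $m=\varkappa=0$, then $\sigma_j=O(j^{-2}\dz{j\theta}^{-1})$, which is bounded for almost every $\theta$ by the Borel--Cantelli lemma. In that case no sensor location works.

\section{DECAY RATE OF THE OBSERVATION ERROR}\label{sec_rate}

For $\omega_j=j^2$ and $c_j=1/j$, the observer of~\cite{ZK22} has error $O(1/t)$ on $D(A)$, see~\cite{ZK24}. We now show that observer~\eqref{obs} with a bounded gain cannot reach this rate for any system, even if the initial error lies in a single mode.

\begin{theorem}\label{th_rate}
(a) Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $|K|\le\kappa$ with $\kappa>0$. For every $j$ and $t>0$,
\begin{equation}\label{speed}
\frac1t\int_0^t\|\Phi(s)P_j\|\,ds\ge\frac2{1+\sqrt{1+2\nu t}},
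\end{equation}
where $\nu=\kappa\|c\|^2/\sigma_j$. In particular, each $H_j$ contains an initial error for which $\|e(t)\|$ is not $o(t^{-1/2})$.

(b) For every $M>1$, there are a system~\eqref{sys} satisfying Assumptions~\ref{as1} and~\ref{as2} with $\Gamma=M^2$, and a bounded convergent gain, such that for all $\alpha<1/2$ and $e(0)\in D(A)$,
$$
\|e(t)\|\le C_\alpha(1+t)^{-\alpha}\|Ae(0)\|.
$$
\end{theorem}

\begin{proof}
(a) Put $f(t)=\|\Phi(t)P_j\|$ and $F(t)=1+\nu\int_0^tf\,ds$. Take a unit vector $x\in H_j$, and let $\dot p=-X^*p$ with $p(0)=\Pi^{-1}x$. By Lemma~\ref{le_sympl}, $\Pi p(t)=\Phi(t)x$, so that
$$\dot p=-K(t)\langle\Phi(t)x,c(t)\rangle c(t).$$
As $\|p(0)\|=\sigma_j$, we get $\|p(t)\|\le\sigma_jF(t)$. On the other hand, $p(0)=P_j\Phi(t)^*p(t)$, whence $\sigma_j\le f(t)\|p(t)\|$. Thus $fF\ge1$, that is, $F\dot F\ge\nu$. Integration gives $F^2\ge1+2\nu t$, which is~\eqref{speed}. If all errors starting in the plane $H_j$ were $o(t^{-1/2})$, the left side of~\eqref{speed} would be $o(t^{-1/2})$ as well, a contradiction.

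(b) \emph{The system.} Expand $j-1$ in the factorial base:
$$j-1=\sum_{k\ge1}d_k\,k!,\qquad0\le d_k\le k.$$
Let $s(j)=\sum_kd_k$, and define
$$
\omega_j=3^{2^j},\qquad c_j=j^{-2},\qquad b_j=M^{-2s(j)}c_j.
$$
Then $\sigma_j=M^{2s(j)}$. We have $s(1)=0$, and $s$ takes each positive integer value infinitely often. Hence $\Gamma=M^2$. Below, $C$ denotes constants depending only on $M$.

\emph{The gain.} Divide time into stages $[t_k,t_{k+1}]$, $k\ge1$, with $t_1=0$. Stage $k$ consists of $k$ steps, each of length
$$
T=M^{k(k+1)}n^8,\qquad n=(k+1)!.
$$
Step $d\in\{1,\dots,k\}$ uses the disjoint pairs $(i,j)$ with
$$(d-1)k!<i\le d\,k!,\qquad j=i+k!.$$
For these pairs, $j\le n$ and $\sigma_j=M^2\sigma_i$, and $j$ has not been used before. So the pairs of all steps, listed in order, satisfy the hypotheses of Lemma~\ref{le_chain}. During the step, put
\begin{gather*}
K(t)=-\sum_{(i,j)}\kappa_i\cos\bigl((\omega_j-\omega_i)t\bigr),\\
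\kappa_i=\frac{2\pi}{T\sqrt{b_ic_ib_jc_j}}=\frac{2\pi M\sigma_ii^2j^2}{T}.
\end{gather*}
The bounds $\sigma_i\le M^{k(k+1)}$ and $\sigma_i\le M^{2i}$ give, respectively,
\begin{equation}\label{kappa}
\sum\kappa_i\le Cn^{-3},\qquad\sum\kappa_i/\omega_i\le Cn^2/T.
\end{equation}
In particular, $K$ is bounded.

\emph{Averaging over one step.} With $D_0={\rm diag}(1,-1)$, the block $P_pX(t)P_q$ equals
$$
-\tfrac12K(t)b_pc_qJ\bigl(e^{(\omega_p-\omega_q)tJ}+e^{(\omega_p+\omega_q)tJ}D_0\bigr).
$$
The pair $(i,j)$ therefore produces the frequencies $\pm(\omega_j-\omega_i)\pm\omega_p\pm\omega_q$. Collect equal indices in such a sum. If the coefficients of $\omega_i$ and $\omega_j$ both vanish, then $\{p,q\}=\{i,j\}$ and the frequency is zero. Otherwise the largest index with a nonzero coefficient is at least $i$. Since consecutive frequencies have ratio at least $9$, the sum then has modulus at least $2\omega_i/3$.

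The zero-frequency terms are $\kappa_ib_ic_jJ/4$ in block $(i,j)$ and $\kappa_ib_jc_iJ/4$ in block $(j,i)$. By~\eqref{Yij}, they add up to
$$
\bar X=\frac\pi{2T}\sum_{(i,j)}Y_{ij},\qquad\|\bar X\|=\frac{\pi M}{2T}.
$$
We integrate the other terms one by one, using $\sum_{p,q}b_pc_q<\infty$ and~\eqref{kappa}. This gives
$$
X=\bar X+\dot R,\qquad\|R\|\le Cn^2/T,\qquad\|X\|\le Cn^{-3}.
$$
For large $k$, the substitution $v=(I-R)x$ turns~\eqref{rot} into
$$
\dot v=\bar Xv+(\bar XR-RX)(I-R)^{-1}v.
$$
The norm of the last coefficient has integral at most $C/n$ over the step. By Gronwall's inequality,
\begin{equation}\label{aver}
\|\Phi(t,t')-e^{(t-t')\bar X}\|\le C/n
\end{equation}
for all $t'\le t$ in the step. Here $e^{T\bar X}$ is the product of the exchanges of that step.

The errors in~\eqref{aver} are summable over all steps. The expansion that proves~\eqref{pert}, applied with whole steps as factors, now yields
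\begin{equation}\label{unif}
\sup_{t\ge t'\ge0}\|\Phi(t,t')\|<\infty.
\end{equation}
Let $Q_k=P_1+\dots+P_{k!}$. The exchanges of stage $k$ contract $Q_kH$ by the factor $M^{-k}$. So the same expansion gives, for large $k$,
\begin{equation}\label{stage}
\|\Phi(t_{k+1},t_k)Q_k\|\le M^{-k}+Ck/n\le2M^{-k}.
\end{equation}

\emph{The remaining modes.} Let $e(0)\in D(A)$ and $\|Ae(0)\|=1$. Since $K$ is $C^1$ on each step, $e$ is a classical solution there, and $\dot e$ is a mild solution of~\eqref{err} with the forcing $-\dot K\langle e,c\rangle b$ (see~\cite[Theorem~6.1.5]{P83} and its proof). Between steps, $\dot e$ jumps by $-\langle e,c\rangle b$ times the jump of $K$. The total variation of $K$ on $[0,t_k]$ is at most $Ct_k\omega_{k!}$. By~\eqref{unif} and~\eqref{err}, $\|Ae(t_k)\|\le Ct_k\omega_{k!}$ for $k\ge2$. As $\omega_{j+1}=\omega_j^2$, it follows that
$$
\|(I-Q_k)e(t_k)\|\le Ct_k/\omega_{k!}.
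$$
Combining this with~\eqref{unif} and~\eqref{stage}, we obtain for large $k$
$$
\|e(t_{k+1})\|\le2M^{-k}\|e(t_k)\|+Ct_k/\omega_{k!}.
$$
We have $t_{k+1}=M^{k^2+o(k^2)}$, so the last term is $O(M^{-k^2})$. Induction gives $\|e(t_k)\|\le C3^kM^{-k(k-1)/2}$. By~\eqref{unif}, a bound of the same form holds on $[t_k,t_{k+1}]$, and it is at most $C_\alpha(1+t)^{-\alpha}$ there for each $\alpha<1/2$. Finally, the gain is convergent by~\eqref{unif} and the density of $D(A)$.
\end{proof}

\section{CONCLUSIONS}

For system~\eqref{sys} with distinct frequencies, the correction of the observer can be moved into the actuator exactly when all $b_jc_j\ne0$ and $\Gamma<\infty$. The same condition decides whether a feedback $u=-K(t)y$ can stabilize the structure without any observer. The overshoot can approach $\sqrt\Gamma$ and cannot be smaller. With bounded gains, the supremum of the decay exponents over this class of systems is $1/2$. The convergence relies on an unlimited supply of new modes, so it is absent from every modal truncation.

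The gains of Theorem~\ref{th_main} use exact modal data and come without a rate, and the example in Theorem~\ref{th_rate} has very sparse frequencies. For the beam in Theorem~\ref{th_beam}(b), the lower bound~\eqref{speed} applies, but the best attainable exponent remains open. We also do not know whether a convergent gain can be periodic.

\end{document}
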